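\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\bal}{\mathrm{bal}}

\begin{document}

\title[The probability of exact recovery at the critical line]{The probability of exact recovery in block spin Ising models at the critical line}
\author{Claude}
\date{Autonomous unpublished manuscript}

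\begin{abstract}
We compute the probability with which the two blocks of the Ising block model can be recovered exactly, at and near the critical line. L\"owe and Schubert proved that a semidefinite program finds the blocks from $O(N\log N)$ or $O(\sqrt N\log N)$ observations, according to the sign of the interaction $\alpha$ between the blocks. We show that for every sample size the best possible success probability is $\Lambda K_1(\Lambda)+o(1)$, where $K_1$ is a Bessel function and $\Lambda$ is explicit, and that a polynomial time algorithm attains it. The semidefinite program is strictly worse: on the critical line it succeeds with probability $\exp(-e^{\max(\alpha,0)}\Lambda)+o(1)$. We also find the asymptotics of small error probabilities. This gives the minimal sample size up to an additive error $o(N)$, respectively $o(\sqrt N)$, and shows that at very high confidence the semidefinite program needs twice as many observations as necessary.
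\end{abstract}

\maketitle

\section{Introduction}

Berthet, Rigollet and Srivastava \cite{BRS} asked how many independent samples of a Curie--Weiss model with two hidden blocks are needed to find the blocks. They determined the order of this number away from the critical line. An upper bound on the critical line was then given by L\"owe and Schubert \cite{LS}. Ballesteros, Mena, P\'erez and Toth \cite{BMPT} later treated any number of blocks in the non-critical regimes.

Let $N$ be even and let $S\subset\{1,\dots,N\}$ have $N/2$ elements. Write $i\sim j$ if the sites $i$ and $j$ lie on the same side of the partition $(S,S^c)$. For $|\alpha|\le\beta$ and $\alpha<\beta$, the model is the probability measure on $\{-1,+1\}^N$ proportional to $e^{-H}$, where
\[
H(\sigma):=-\frac{\beta}{2N}\sum_{i\sim j}\sigma_i\sigma_j-\frac{\alpha}{2N}\sum_{i\not\sim j}\sigma_i\sigma_j .
\]
Its phase transition takes place on the line $|\alpha|+\beta=2$. We observe independent configurations $\sigma^{(1)},\dots,\sigma^{(n)}$ and want to find $r:=\one_S-\one_{S^c}$ up to its sign. On the critical line the following is known.

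\begin{theorem}[cf.~{\cite[Theorem 1.3]{LS}}]\label{known}
Let $|\alpha|+\beta=2$ and $\alpha\ne0$. For a suitable constant $C=C(\alpha)$, the blocks can be recovered exactly with probability $1-\delta$ from $CN\log(N/\delta)$ observations if $\alpha>0$, and from $C\sqrt N\log(N/\delta)$ observations if $\alpha<0$.
\end{theorem}

This result has no matching lower bound and does not identify the constant. Even the best constant would only locate the transition from failure to success. It would not give the probability of success, nor decide whether the algorithm behind Theorem~\ref{known} is the best one. Our aim is to compute the error probability itself.

Call $q\in\{\pm1\}^N$ \emph{balanced} if $\langle q,\one\rangle=0$, and put
\[
\Pi:=\Id-\frac1N\one\one^T,\qquad \hat\Gamma:=\frac1n\sum_{k=1}^n\Pi\sigma^{(k)}(\Pi\sigma^{(k)})^T .
\]
We compare three procedures, none of which uses $\alpha$ or $\beta$.
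\begin{itemize}
\item[(sdp)] Maximize $\tr(\hat\Gamma R)$ over the positive semidefinite matrices $R$ with unit diagonal. This is the algorithm of \cite{BRS,LS}. It succeeds if $rr^T$ is the only maximizer.
\item[(bal)] Do the same under the additional constraint $R\one=0$, as in \cite{HWX}.
\item[(pow)] For $v\in\R^N$ let $\mathcal T(v)$ be a balanced vector which equals $+1$ at $N/2$ largest coordinates of $v$. Let $\hat v$ be a leading unit eigenvector of $\tilde\Gamma:=\hat\Gamma-\frac{\tr\hat\Gamma}{N-1}\Pi$. Put $q^0:=\mathcal T(\hat v)$ and $q^{l+1}:=\mathcal T(\tilde\Gamma q^l)$, and return $q^\ell$ with $\ell:=\lceil\log_2N\rceil+1$. This succeeds if $q^\ell=\pm r$.
\end{itemize}
Let $\delta_\sdp,\delta_\bal,\delta_\pow$ be their failure probabilities in the worst case over $S$. Let $\delta_\opt$ be the smallest worst case failure probability among all estimators, including those that know $\alpha$ and $\beta$.

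For $i\neq j$ write $\E(\sigma_i\sigma_j)=Z$ if $i\sim j$, and $\E(\sigma_i\sigma_j)=Z'$ otherwise. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{param}
\theta:=\frac N2(Z-Z'),\quad \chi:=1-Z+\theta,\quad J:=\frac{\theta^2}{N\chi},\quad x:=\sqrt{nJ},\quad \Lambda:=N\Phi(-x).
\end{equation}
Note that $\chi=\E\langle r,\sigma\rangle^2/N$. Finally, let $\erf(t):=\frac2{\sqrt\pi}\int_0^te^{-y^2}dy$ and
\[
f(\lambda):=\lambda K_1(\lambda)=\int_0^\infty\exp\Big(-y-\frac{\lambda^2}{4y}\Big)\,dy .
\]
The function $f$ decreases strictly from $1$ to $0$. Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\ge0$, and let $n$, $\alpha$ and $\beta$ depend on $N$ in any way such that
\begin{equation}\label{range}
|\alpha|\le\beta,\qquad \alpha<\beta,\qquad |\alpha|+\beta\le2+\gamma N^{-1/2}.
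\end{equation}
Then, as $N\to\infty$:
\begin{enumerate}
\item[(a)] Both $1-\delta_\opt$ and $1-\delta_\pow$ equal $f(\Lambda)+o(1)$, whereas
\[
1-\delta_\sdp=\exp(-e^{1/\chi}\Lambda)+o(1),\qquad 1-\delta_\bal=f(e^{1/\chi}\Lambda)+o(1).
\]
\item[(b)] If $\Lambda\to0$ and $x\le N^{c_0}$, then
\[
\delta_\pow\sim\delta_\opt\sim\frac{\sqrt\pi}4\,x\Lambda^2\erf\Big(\frac{\log(1/\Lambda)}x\Big),\qquad \delta_\sdp\sim e^{1/\chi}\Lambda .
\]
\item[(c)] If $x\ge N^{c_0}$, then $\log\delta_\pow\sim\log\delta_\opt\sim-x^2$ and $\log\delta_\sdp\sim-x^2/2$.
\end{enumerate}
\end{theorem}

On the critical line this yields a sharp form of Theorem~\ref{known}. Let $n_\bullet(\delta)$ be the smallest sample size from which on $\delta_\bullet\le\delta$. Put $\alpha_+:=\max(\alpha,0)$ and $\tau:=\sqrt{12}\,\Gamma(\frac34)/\Gamma(\frac14)$.

\begin{corollary}\label{cor}
Fix $\alpha\in[-1,1)$ and $\beta=2-|\alpha|$, and set
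\[
\nu:=\begin{cases}\alpha(1-\alpha)^{-2}N&\text{if }\alpha>0,\\ \sqrt{2N}/\tau&\text{if }\alpha=0,\\ \sqrt N/\tau&\text{if }\alpha<0.\end{cases}
\]
Then $J\nu=1+O(N^{-1/2})$ and $1/\chi\to\alpha_+$. Moreover:
\begin{enumerate}
\item[(a)] For fixed $\delta\in(0,1)$,
\[
n_\bullet(\delta)=\nu\big(2\log N-\log(4\pi\log N)-2\log\lambda_\bullet+o(1)\big),
\]
where $\lambda_\opt=\lambda_\pow=f^{-1}(1-\delta)$, $\lambda_\bal=e^{-\alpha_+}\lambda_\opt$ and $\lambda_\sdp=e^{-\alpha_+}\log\frac1{1-\delta}$.
\item[(b)] Uniformly in $\delta\in(0,\frac12]$,
\[
n_\pow(\delta)\sim n_\opt(\delta)\sim\nu\log(N^2/\delta),\qquad n_\sdp(\delta)\sim2\nu\log(N/\delta).
\]
\end{enumerate}
\end{corollary}

\begin{rem}
The program (sdp) loses for two separate reasons. First, a single misleading site makes it fail, while an optimal estimator fails only because of a misleading pair, with one site in each block. This replaces $f(\lambda)$ by the smaller function $e^{-\lambda}$. Second, the relaxation multiplies $\Lambda$ by $e^{1/\chi}$. The balance constraint removes only the first loss. Thus, on the critical line, (bal) has the optimal limit law if and only if $\alpha\le0$. For $\alpha=\frac12$ and $\Lambda\to1$, the success probabilities of (pow), (bal) and (sdp) tend to about $0.60$, $0.37$ and $0.19$.
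\end{rem}

\begin{rem}
Condition \eqref{range} covers the high temperature region and both sides of the critical window. It includes the point $(\alpha,\beta)=(0,2)$, which Theorem~\ref{known} omits, and it allows $\beta-\alpha$ to vanish at any speed. We make no claim for fixed parameters with $|\alpha|+\beta>2$.
\end{rem}

\begin{rem}
Several of our tools come from models with independent edges or Gaussian noise. Lower bounds by exchanging two sites go back to \cite{ABH,MNS}, and for the dual certificates see \cite{Ban,HWX,BRS}. The procedure (pow) is a version of the projected power method of \cite{WZS,WLZS}, with a correction of the diagonal in the spirit of \cite{Nda}. Campbell, Luh and O'Rourke \cite{CLO} discovered that the extreme eigenvalue of the Laplacian of a GOE matrix is shifted relative to its extreme diagonal entry. Our factor $e^{1/\chi}$ is an effect of this kind, and their shift corresponds to $\chi=1$. The minimax risk in the critical window of a weighted stochastic block model is studied in \cite{Esp}, and error exponents of semidefinite programs for stochastic block models in \cite{GFL}. These results do not apply to $\hat\Gamma$. Its entries are dependent, and for $\alpha\le0$ on the critical line its rank at the threshold is only $O(\sqrt N\log N)$.
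\end{rem}

In Section 2 we reduce the success of each procedure to properties of one matrix and of $N$ scores. In Section 3 we couple these scores with independent Gaussian variables. Section 4 combines the two steps. Throughout, \eqref{range} is assumed and $N$ is large. The constants $c,C>0$ may change from line to line and depend only on parameters that have been declared fixed.

\section{The strategy for optimal recovery}

Put $a:=(\beta+\alpha)/2\ge0$ and $b:=(\beta-\alpha)/2>0$. Then
\begin{equation}\label{ham}
-H(\sigma)=\frac{a\langle\one,\sigma\rangle^2+b\langle r,\sigma\rangle^2}{2N}.
\end{equation}
Let $\bar r:=r/\sqrt N$ and $P:=\Pi-\bar r\bar r^T$. Thus $(P\sigma)_i=\sigma_i-m_i$, where $m_i$ denotes the average spin in the block containing $i$. We will see in Lemma~\ref{moments} that $\theta>0$. With
\[
\kappa:=1-Z,\qquad s:=\sqrt{N\chi/n}=\theta/x
\]
we define
\[
A:=\frac{\hat\Gamma-\kappa\Pi}s,\qquad W:=PAP,\qquad d_i:=r_i(Ar)_i,\qquad D:=\diag(d_1,\dots,d_N).
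\]
We call $d_i$ the \emph{score} of the site $i$, and set
\[
\Delta:=\frac12\Big(\min_{i\in S}d_i+\min_{j\notin S}d_j\Big).
\]
Further, let
\[
Y_k:=\langle\bar r,\sigma^{(k)}\rangle,\quad \hat\chi:=\frac1n\sum_kY_k^2,\quad \hat x:=\frac{\hat\chi-\kappa}s,\quad w_k:=\frac{Y_k}{\sqrt{n\chi}},\quad z:=\sum_kw_kP\sigma^{(k)}.
\]
Since $A\one=0$, $\bar r^TA\bar r=\hat x$ and $PAr=z$, we have
\begin{equation}\label{decomp}
A=\hat x\,\bar r\bar r^T+\frac{z\bar r^T+\bar rz^T}{\sqrt N}+W,\qquad d_i=\hat x+r_iz_i .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. For a set $F$ of sites, $r_F$ equals $r$ on $F$ and $0$ elsewhere.

We begin with the obstruction to recovery. By \eqref{ham}, the log-likelihood of a balanced vector $q$ is $\frac{bns}{2N}q^TAq$ plus a term that does not depend on $q$. Under the uniform prior the Bayes estimator maximizes the likelihood. By symmetry between the partitions it follows that
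\begin{equation}\label{bayes}
\delta_\opt\ge\PP\big(q^TAq>r^TAr\text{ for some balanced }q\big).
\end{equation}
If $q=r-2r_{\{i,j\}}$ with $i\in S$ and $j\notin S$, then $(D-A)r=0$ gives
\begin{equation}\label{swap}
r^TAr-q^TAq=q^T(D-A)q\le4\big(d_i+d_j+4\|A\|_{\max}\big).
\end{equation}

For the two relaxations we use the usual duality criteria in the following form.

\begin{lemma}\label{cert}
\begin{enumerate}
\item[(a)] If $D-W$ is positive definite, then {\rm(sdp)} succeeds. If $v^T(D-W)v<0$ for some $v\perp\one,r$, then it fails.
\item[(b)] If $D+t\diag(r)-W$ is positive definite for some $t\in\R$, then {\rm(bal)} succeeds. If {\rm(bal)} succeeds, then for some $t$ this matrix is positive semidefinite on $\{\one,r\}^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that $v^TAv=v^TWv$ for $v\perp r$.

(a) The matrix
\begin{equation}\label{lap}
L:=D-A+\frac\kappa{sN}\one\one^T=\frac1s\Big(\diag\big(r_i(\hat\Gamma r)_i\big)-\hat\Gamma\Big)
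\end{equation}
satisfies $Lr=0$, and $\tr(\hat\Gamma(rr^T-R))=s\tr(LR)$ for feasible $R$. If $D-W$ is positive definite, then so is $L$ on $r^\perp$. Hence $\tr(LR)>0$ unless $R=rr^T$. Conversely, let $v^TLv<0$. For small $\varepsilon>0$ put $y_i:=r_i(1-\varepsilon^2v_i^2)^{1/2}$. Then $R=yy^T+\varepsilon^2vv^T$ is feasible, and
\[
\tr(LR)=(y-r)^TL(y-r)+\varepsilon^2v^TLv=\varepsilon^2v^TLv+O(\varepsilon^4)<0.
\]

(b) For the first claim, argue as in (a) with $D+t\diag(r)-A-\frac tN(\one r^T+r\one^T)$ in place of $L$. For the second, regard (bal) as a semidefinite program on $\one^\perp$ with objective $\tr(AR)$. It has the strictly feasible point $\frac N{N-1}\Pi$. If $rr^T$ is optimal, strong duality gives a diagonal matrix $D'$ such that $D'-A$ is positive semidefinite on $\one^\perp$ and $r^T(D'-A)r=0$. Hence $(D'-A)r=t\one$ for some $t$, that is, $D'=D+t\diag(r)$.
\end{proof}

For (pow), note that $\tilde A:=\tilde\Gamma/s=A-\frac{\tr A}{N-1}\Pi$. Replacing $r$ by $-r$ changes neither $A$, $W$ nor the scores, so we may assume $\langle\hat v,r\rangle\ge0$. Let $F_l:=\{i:q^l_i\ne r_i\}$. Since $q^l$ is balanced, exactly half of $F_l$ lies in $S$. Therefore
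\begin{equation}\label{half}
\sum_{i\in F_l}d_i\ge\Delta|F_l| .
\end{equation}

\begin{lemma}\label{step}
If $\|\tilde A-y\bar r\bar r^T\|\le\varepsilon y$ for some $y,\varepsilon>0$, then $|F_0|\le4\varepsilon N$ and
\[
\sum_{i\in F_{l+1}}\Big(d_i-\frac{\tr A}{N-1}\Big)\le2r_{F_{l+1}}^T\tilde Ar_{F_l}\le2y\Big(\frac{|F_l||F_{l+1}|}N+\varepsilon\sqrt{|F_l||F_{l+1}|}\Big).
\]
\end{lemma}

\begin{proof}
The vector $\mathcal T(v)$ maximizes $\langle q,v\rangle$ over balanced $q$. So $\mathcal T(v)=r-2r_F$ implies $\langle r_F,v\rangle\le0$. Taking $v=\tilde Ar-2\tilde Ar_{F_l}$ gives the first inequality of the display, and the second follows from the assumption.

From $\hat v^T\tilde A\hat v\ge\bar r^T\tilde A\bar r$ we get $1-\langle\hat v,\bar r\rangle^2\le2\varepsilon$, so $\|\bar r-\hat v\|^2\le4\varepsilon$. Consequently $|F_0|/\sqrt N\le\langle r_{F_0},\bar r-\hat v\rangle\le\sqrt{4\varepsilon|F_0|}$.
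\end{proof}

\section{A Gaussian limit theorem for the scores}

The smallest scores fluctuate on the scale $1/x$, and the events we want to measure have probabilities as small as about $e^{-x^2}$. The next theorem is accurate enough in both respects.

\begin{theorem}\label{gauss}
There is an absolute constant $C_0\ge1$ such that the following holds with $c_0:=1/(100C_0)$. Let $\sqrt{\log N}\le x\le N^{c_0}$ and put $\zeta:=x^{C_0}N^{-1/2}\le N^{-0.49}$. The sample can be coupled with independent standard normal variables $g_1,\dots,g_N$ so that, with probability at least $1-Ce^{-x^3}$,
\begin{enumerate}
\item[(a)] $\max_i|d_i-x-g_i|\le N^{-1/10}$;
\item[(b)] $\|W\|\le C$ and $\|A-x\bar r\bar r^T\|\le C$;
\item[(c)] $\|A\|_{\max}$, $\|W\|_{\max}$ and $\|W^2-\chi^{-1}\Id\|_{\max}$ are at most $\zeta$.
\end{enumerate}
\end{theorem}

We first study a single configuration $\sigma$. As in \cite{LS}, we use the Hubbard--Stratonovich transform. Take standard normal variables $g,g'$, independent of each other and of $\sigma$, and put
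\[
U:=\frac aN\langle\one,\sigma\rangle+\sqrt{\frac aN}\,g,\qquad V:=\frac bN\langle r,\sigma\rangle+\sqrt{\frac bN}\,g'.
\]
By \eqref{ham}, the spins are independent given $(U,V)$, with means $h_i:=\tanh(U+r_iV)$. Let $\psi_t(v):=\frac{v^2}{2t}-\log\cosh v$. The density of $(U,V)$ is proportional to
\begin{equation}\label{dens}
\begin{split}
&e^{-\frac{Nu^2}{2a}-\frac{Nv^2}{2b}}\big(\cosh(u+v)\cosh(u-v)\big)^{N/2}\\
&\qquad=e^{-N\psi_a(u)-N\psi_b(v)}\big(1-\tanh^2u\,\tanh^2v\big)^{N/2}.
\end{split}
\end{equation}
If $a=0$, then $U=0$ and the variable $u$ is omitted. Put $\xi_i:=\sigma_i-h_i$. Conditional independence and Hoeffding's lemma give
\begin{equation}\label{subg}
Z=\E h_i^2,\qquad \E\xi\xi^T=\kappa\Id,\qquad \E e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}\quad(v\in\R^N).
\end{equation}
Also $P\sigma=P\xi$. We write $Y:=\langle\bar r,\sigma\rangle$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

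\begin{lemma}\label{moments}
\begin{enumerate}
\item[(a)] We have $0\le Z\le CN^{-1/2}$, $0<\theta\le C\sqrt N$, and $\|Y\|_p\le Cp\sqrt\chi$ for all $p\ge2$.
\item[(b)] Fix $\alpha\in[-1,1)$ and $\beta=2-|\alpha|$. Up to a factor $1+O(N^{-1/2})$, the number $\chi$ equals $1/\alpha$ if $\alpha>0$, $\tau\sqrt{N/2}$ if $\alpha=0$, and $\tau\sqrt N$ if $\alpha<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We claim that
\begin{equation}\label{UV}
\E(U^4+V^4)\le C/N,\qquad \|V\|_p\le Cp\|V\|_2 .
\end{equation}
First let $a,b\le1$, and let $V_*$ have density proportional to $e^{-N\psi_1}$. By \eqref{dens}, the conditional density of $V$ given $U$ is that of $V_*$ times a non-increasing function of $|v|$. So $|V|$ is stochastically dominated by $|V_*|$, and the same holds for $|U|$. Since $c\min(v^4,v^2)\le\psi_1(v)\le v^4/12$, the expectation $\E\exp(t\sqrt NV_*^2)$ stays bounded as $N\to\infty$ for every fixed $t$. This gives the first claim.

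The Hessian of $\frac12\log(\cosh(u+v)\cosh(u-v))$ is at most the identity, so \eqref{dens} is log-concave. Hence $V$ has a symmetric log-concave density. The second claim is the standard moment comparison for such densities (Borell's lemma, see \cite[Chapter 2]{BGVV}).

In general $a,b\le1+\gamma/\sqrt N$. Let $\E'$ refer to the parameters $\min(a,1)$ and $\min(b,1)$. The two versions of \eqref{dens} differ by a factor between $1$ and $\exp(\gamma\sqrt N(u^2+v^2))$, and this factor has bounded second moment under $\E'$. So $c\,\E'X\le\E X\le C(\E'X^2)^{1/2}$ for every function $X\ge0$ of $(U,V)$, and \eqref{UV} follows again.

Now $Z\le\E(U+V)^2\le CN^{-1/2}$. With $h_\pm:=\tanh(U\pm V)$ we have $Z'=\E h_+h_-$, and so
\[
0<\theta=\frac N4\E(h_+-h_-)^2\le N\E V^2\le C\sqrt N .
\]
In particular $\chi\ge1-CN^{-1/2}$. The definition of $V$ gives
\begin{equation}\label{Vchi}
N\E V^2=b^2\chi+b\le C\chi .
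\end{equation}
Since $|Y|\le\sqrt N|V|+|\langle\bar r,\xi\rangle|$, the bound on $\|Y\|_p$ follows from \eqref{subg}, \eqref{UV} and \eqref{Vchi}.

(b) If $\alpha>0$, then $b=1-\alpha$. Integration by parts in $v$ yields
\[
N\,\E\Big[V\Big(\frac Vb-\frac{h_+-h_-}2\Big)\Big]=1 .
\]
Here $|\frac12(h_+-h_-)-V|\le|V|(|U|+|V|)^2$. By Cauchy--Schwarz and \eqref{UV} we obtain $N\E V^2\,(\frac1b-1+O(N^{-1/2}))=1$. Then \eqref{Vchi} gives $\chi=\frac1{1-b}+O(N^{-1/2})$.

If $\alpha\le0$, then $b=1$ and $\chi=N\E V^2-1$. Substitute $v=N^{-1/4}y$ and use $\psi_1(v)=v^4/12+O(v^6)$ together with the lower bound on $\psi_1$. This shows that
\[
\sqrt N\,\E V_*^2=\frac{\int y^2e^{-y^4/12}dy}{\int e^{-y^4/12}dy}+O(N^{-1/2})=\tau+O(N^{-1/2}).
\]
For $\alpha=0$, the variables $U+V$ and $U-V$ are independent, and each is distributed as $V_*$ with $N/2$ in place of $N$. This gives the claim. For $\alpha<0$ we have $a<1$, so the law proportional to $e^{-N\psi_a}$ has second moment $O(1/N)$. The last factor in \eqref{dens} lies between $1-Nu^2v^2/2$ and $1$. Hence the density of $V$ is proportional to that of $V_*$ times a function with values in $[1-Cv^2,1]$. Thus $\E V^2=(1+O(N^{-1/2}))\E V_*^2$.
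\end{proof}

Since $\theta\le\chi\le C\sqrt N$, the lemma implies
\begin{equation}\label{nlarge}
J\le CN^{-1/2},\qquad n\ge x^2N/\chi\ge cx^2\sqrt N .
\end{equation}
Moreover, $W=PQP$ with
\[
Q:=\frac1{ns}\sum_{k=1}^n\big(\xi^{(k)}(\xi^{(k)})^T-\kappa\Id\big).
\]
For independent vectors satisfying \eqref{subg} and $t\ge N$, the empirical covariance matrix is within $C(\sqrt{t/n}+t/n)$ of its mean in operator norm, with probability at least $1-e^{-t}$; see \cite[Theorem 5.39 and Remark 5.40]{Ver}. As $ns^2=N\chi$ and $N/(ns)=\theta/(x\chi)\le1/x$, we get for every $n$
\begin{equation}\label{Wnorm}
\PP\Big(\|W\|>C\Big(\sqrt{\frac tN}+\frac t{Nx}\Big)\Big)\le e^{-t},\qquad t\ge N .
\end{equation}

Let $\mathcal M$ be the $\sigma$-field generated by the block averages of all observations. The weights $w_k$ are $\mathcal M$-measurable. Given $\mathcal M$, the restrictions of the observations to the two blocks are independent, and each is uniform among the configurations with the prescribed sum.

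\begin{proof}[Proof of Theorem~\ref{gauss}]
Put $p:=x^3$. For random variables $X$ indexed by at most three sites, we write $X\prec y$ if, outside an event of probability $Ce^{-p}$, all of them are bounded in modulus by $y$ times an absolute power of $x$. Since $N^{3/p}\to1$, Markov's inequality shows that it suffices to bound $\|X\|_p$ in this way. We use Rosenthal's inequality \cite{JSZ}: for independent centered variables $X_k$,
\begin{equation}\label{ros}
\Big\|\sum_kX_k\Big\|_p\le Cp\Big[\Big(\sum_k\E X_k^2\Big)^{1/2}+\Big(\sum_k\E|X_k|^p\Big)^{1/p}\Big].
\end{equation}
Together with Lemma~\ref{moments} it gives
\begin{equation}\label{xhat}
\hat x-x=\frac{\hat\chi-\chi}s\prec\frac\chi{s\sqrt n}=\sqrt{\frac\chi N}\le CN^{-1/4}.
\end{equation}

\emph{The coupling.} First draw the block averages. Take independent Brownian motions $B_1,\dots,B_N$, independent of $\mathcal M$, and put $g_i:=B_i(1)$. Given $\mathcal M$, we construct independent spins $\tilde\sigma_i^{(k)}$ with means $m_i^{(k)}$ by Skorokhod embedding. That is, we realize the centered two-point variables $r_iw_k(\tilde\sigma_i^{(k)}-m_i^{(k)})$, $k=1,\dots,n$, as successive increments of $B_i$, each stopped on leaving the interval between its two values. If such a variable is identically zero, it takes no time and the spin is drawn separately.

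Let $T_{ik}$ be the durations and $T_i:=\sum_kT_{ik}$. Then $\E(T_{ik}\mid\mathcal M)=w_k^2(1-(m_i^{(k)})^2)$. Comparison with the exit time from $[-2|w_k|,2|w_k|]$ gives $\|T_{ik}\|_p\le Cp\|w_k^2\|_p\le Cp^3/n$. For fixed $i$ the durations are i.i.d. Since $\E m_i^4\le\E m_i^2\le Z+2/N$, we have
\[
\E T_i=1-\E(Y^2m_i^2)/\chi=1+O(N^{-1/4}).
\]
So \eqref{ros} and \eqref{nlarge} give $T_i-1\prec N^{-1/4}$. The reflection principle, applied to $B_i$ on a deterministic interval around $1$, now yields
\begin{equation}\label{emb}
B_i(T_i)-g_i\prec N^{-1/8}.
\end{equation}

The block sums of $\tilde\sigma^{(k)}$ need not have the prescribed values. In each block we flip the smallest number of spins that corrects the sum, choosing them uniformly among the spins of the sign in excess. Call the result $\sigma^{(k)}$. It is exchangeable within each block, so it has the required conditional law.

Given $\mathcal M$, the expected number of flips in a block is at most $\frac12\sqrt{N/2}$. By exchangeability, $\sigma_i^{(k)}-\tilde\sigma_i^{(k)}$ is therefore non-zero with conditional probability at most $N^{-1/2}$. It has conditional mean zero. The variables $w_k(\sigma_i^{(k)}-\tilde\sigma_i^{(k)})$ are i.i.d.\ in $k$, so \eqref{ros} gives
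\[
r_iz_i-B_i(T_i)=r_i\sum_kw_k\big(\sigma_i^{(k)}-\tilde\sigma_i^{(k)}\big)\prec N^{-1/4}+n^{\frac1p-\frac12}\le CN^{-1/5}.
\]
With \eqref{decomp}, \eqref{xhat} and \eqref{emb} we obtain $d_i-x-g_i\prec N^{-1/8}$. This proves (a), because $x^{C_0}\le N^{1/100}$.

\emph{Operator norms.} We have shown that $r_iz_i-g_i\prec N^{-1/8}$. Hence $z_i\prec1$, and $\|z\|\le C\sqrt N$ outside an event of probability $Ce^{-p}$. Now (b) follows from \eqref{decomp}, \eqref{xhat} and \eqref{Wnorm} with $t=N$.

\emph{Entries.} Let $v$ be a coordinate vector, $\bar r$, or $\bar\one:=\one/\sqrt N$. By \eqref{subg} and \eqref{ros},
\begin{equation}\label{Qv}
(Qv)_i\prec\frac1{s\sqrt n}\le CN^{-1/2}.
\end{equation}
Consider $(Q^2)_{ij}=\sum_lQ_{il}Q_{lj}$. The terms with $l\in\{i,j\}$ are $\prec1/N$. Condition on all pairs $(U^{(k)},V^{(k)})$ and on all spins at the sites $i$ and $j$. The remaining terms are then independent, with conditional $L^p$ norms at most $Cp^2/N$. So their sum differs from its conditional mean by a quantity $\prec N^{-1/2}$. The conditional mean of the $l$-th term is
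\[
\frac1{N\chi}\cdot\frac1n\sum_k\xi_i^{(k)}\xi_j^{(k)}\big(1-(h_l^{(k)})^2\big).
\]
The summands here are bounded and i.i.d. Their mean is $0$ if $i\ne j$, and $1+O(Z)$ if $i=j$. Their average differs from this mean by a quantity $\prec n^{-1/2}\le\sqrt{\chi/N}$. Summing over $l$ gives $\|Q^2-\chi^{-1}\Id\|_{\max}\prec N^{-1/2}$. Finally,
\[
W^2=P\big(Q^2-(Q\bar r)(Q\bar r)^T-(Q\bar\one)(Q\bar\one)^T\big)P .
\]
The rows of $P$ have $\ell^1$ norm at most $2$, and $\|P-\Id\|_{\max}=2/N$. Together with \eqref{Qv} this proves the bounds on $W$ and $W^2$ in (c). The bound on $A$ then follows from \eqref{decomp}.
\end{proof}

We also need a computation for independent Gaussian variables. Let
\[
G(x):=\PP\Big(\min_{i\in S}g_i+\min_{j\notin S}g_j<-2x\Big).
\]

\begin{lemma}\label{extreme}
Let $x=x_N$ and $\Lambda=N\Phi(-x)$. If $\Lambda\to\lambda\in(0,\infty)$, then $G(x)\to1-f(\lambda)$. If $\Lambda\to0$, then
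\[
G(x)\sim\frac{\sqrt\pi}4\,x\Lambda^2\erf\Big(\frac{\log(1/\Lambda)}x\Big).
\]
\end{lemma}

\begin{proof}
We have $G(x)=\PP(M+M'>2x)$, where $M$ and $M'$ are independent maxima of $N/2$ standard normal variables each. Let $\varphi=\Phi'$. From $\Phi(-y)\sim\varphi(y)/y$ we get, uniformly for bounded $t$,
\begin{equation}\label{shift}
N\Phi(-x+t/x)\sim e^t\Lambda .
\end{equation}
If $\Lambda\to\lambda\in(0,\infty)$, then $x(M-x)$ therefore converges in law to $\log(\lambda/(2E))$, where $E$ is standard exponential. With $E'$ an independent copy, $1-G(x)\to\PP(EE'\ge\lambda^2/4)=f(\lambda)$.

Now let $\Lambda\to0$. The event $M+M'>2x$ requires $M>x$ or $M'>x$, so
\begin{equation}\label{Gint}
G(x)=\int_0^\infty N\varphi(x+t)\,\Phi(x+t)^{\frac N2-1}\,\PP(M>x-t)\,dt-\PP(M>x)^2 .
\end{equation}
The last term is at most $\Lambda^2$, and $\Phi(x+t)^{\frac N2-1}\to1$ uniformly in $t\ge0$. Put $y(t):=\frac N2\Phi(t-x)$. Then
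\[
1-e^{-y(t)}\le\PP(M>x-t)\le\min(y(t),1).
\]
Uniformly for bounded $t$ we have
\[
(\log y)'(t)\sim x,\qquad N\varphi(x+t)\,y(t)\sim\tfrac12x\Lambda^2e^{-t^2}.
\]
Define $t_0>0$ by $y(t_0)=1$. By passing to subsequences, it is enough to treat two cases.

Suppose that $t_0$ is bounded. Then $xt_0\sim\log(2/\Lambda)\to\infty$, and $y((1-\eta)t_0)\to0$ for each fixed $\eta\in(0,1)$. So the integral over $[0,t_0]$ in \eqref{Gint} is asymptotic to $\frac12x\Lambda^2\int_0^{t_0}e^{-t^2}dt$, which is asymptotic to the stated expression. The integral over $(t_0,\infty)$ is at most $N\Phi(-x-t_0)\,y(t_0)=O(\Lambda^2)$. Terms of order $\Lambda^2$ are negligible, since $xt_0\to\infty$.

Suppose that $t_0\to\infty$. Then $y(t)\to0$ for each fixed $t$, and $\log(1/\Lambda)/x\to\infty$. Restricting \eqref{Gint} to long bounded intervals gives $G(x)\ge(1-o(1))\frac{\sqrt\pi}4x\Lambda^2$. The union bound $G(x)\le\frac{N^2}4\Phi(-\sqrt2x)$ matches this.
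\end{proof}

\section{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}

We now apply the criteria of Section 2 to the Gaussian description of Section 3.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\rho:=1/\chi$, so that $0<\rho\le1+o(1)$. By passing to subsequences we may assume that $\rho$ converges and that $\Lambda\to\lambda\in[0,\infty]$. Fix $\eta\in(0,\frac14)$. In Steps 1 to 4 we assume that $\lambda<\infty$ and $x\le N^{c_0}$. Then $x^2\ge(2-o(1))\log N$ and $x\le N^{0.01}$, and Theorem~\ref{gauss} applies.

\smallskip
\emph{Step 1: Few scores are atypical.} Let
\[
I:=\{i:d_i\le\sqrt x\},\qquad I':=\{i:|d_i-x|>\eta x-1\}.
\]
A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$. So for given $y\ge0$, with probability at least $1-e^{-x^3}$, at most $2Ne^{-y^2/2}+x^3$ of the $g_i$ lie below $-y$. The same holds for those above $y$. Hence there is an event $\Omega$ of probability at least $1-Ce^{-x^3}$ on which the conclusions of Theorem~\ref{gauss} hold, $\max_i|d_i|\le2x^2$, and
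\begin{equation}\label{counts}
\#\{i:d_i\le x/5\}\le N^{0.4},\qquad |I|\le x^3N^{o(1)},\qquad |I'|\le4Ne^{-\eta^2x^2/3}+2x^3 .
\end{equation}
Since $e^{-\eta^2x^2/3}\le N^{-\eta^2/6}e^{-\eta^2x^2/6}$, it follows that, uniformly on $\Omega$,
\begin{equation}\label{small}
x^3(1+|I|)\big(\zeta+|I'|\zeta^2\big)\to0 .
\end{equation}
All pathwise statements in Steps 2 to 4 are made on $\Omega$.

\smallskip
\emph{Step 2: The optimal error and {\rm(pow)}.} We have $|\tr A|/(N-1)\le2\zeta$. So Lemma~\ref{step} applies with $y=x$ and $\varepsilon=C/x$, and $|F_0|\le N/40$.

Suppose that $|F_l|\le N/40$ and $|F_{l+1}|\ge N^{0.45}$. By \eqref{counts}, the left hand side in Lemma~\ref{step} is at least
\[
\big(|F_{l+1}|-N^{0.4}\big)\frac x5-2x^2N^{0.4}-2\zeta|F_{l+1}|\ge\frac x{10}|F_{l+1}| .
\]
The lemma then gives $|F_{l+1}|\le(40\varepsilon)^2|F_l|\le|F_l|/2$. By induction, $|F_{l+1}|\le\max(N^{0.45},|F_l|/2)$ for all $l$. In particular $|F_{\ell-1}|\le N^{0.45}$.

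For the last iteration we use \eqref{half}, the first inequality of Lemma~\ref{step}, and $\|\tilde A\|_{\max}\le3\zeta$. They yield
\[
(\Delta-2\zeta)|F_\ell|\le6\zeta N^{0.45}|F_\ell| .
\]
So (pow) succeeds if $\Delta>N^{-0.02}$. If instead $\Delta<-N^{-0.02}$, then \eqref{swap} provides a balanced $q$ with $q^TAq>r^TAr$. By \eqref{bayes} and Theorem~\ref{gauss}(a),
\[
G(x+2N^{-0.02})-Ce^{-x^3}\le\delta_\opt\le\delta_\pow\le G(x-2N^{-0.02})+Ce^{-x^3}.
\]
As $xN^{-0.02}\to0$, Lemma~\ref{extreme} and \eqref{shift} show that $G(x\pm2N^{-0.02})\sim G(x)$. Moreover $e^{-x^3}=o(G(x))$, because $G(x)\ge\Phi(-\sqrt2x)$. Hence $\delta_\opt\sim\delta_\pow\sim G(x)$. Lemma~\ref{extreme} now gives the claims on $\delta_\opt$ and $\delta_\pow$ in (a) and (b) in the present range.

\smallskip
\emph{Step 3: The program {\rm(sdp)}.} We show that it succeeds essentially when the smallest score exceeds $\rho/x$.

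First let $D'$ be a diagonal matrix with $|d_i'-d_i|\le1$ and $d_i'\ge(\rho+2\eta)/x$ for all $i$. We claim that
\begin{equation}\label{pos}
D'-W\text{ is positive definite.}
\end{equation}
On $I^c$ we have $d_l'\ge\sqrt x-1$, while $\|W\|\le C$. So $(D'-W)_{I^cI^c}\succeq(1-o(1))D'_{I^cI^c}$. For $l\in I^c$ we also have $1/d_l'\le\frac1{(1-\eta)x}+\one_{\{l\in I'\}}$. Therefore
\[
W_{II^c}(D'_{I^cI^c})^{-1}W_{I^cI}\preceq\frac{(W^2)_{II}}{(1-\eta)x}+W_{II'}W_{I'I}\preceq\Big(\frac{\rho+|I|\zeta}{(1-\eta)x}+|I||I'|\zeta^2\Big)\Id .
\]
Furthermore $\|W_{II}\|\le|I|\zeta$. By \eqref{small}, the Schur complement of $(D'-W)_{I^cI^c}$ in $D'-W$ is at least
\[
\frac1x\Big(\rho+2\eta-\frac\rho{1-\eta}-o(1)\Big)\Id .
\]
This is positive definite since $\eta<\frac14$ and $\rho\le1+o(1)$, and \eqref{pos} follows.

For the converse, fix a site $i$ and take $v:=Pe_i+x^{-1}We_i$, where $e_i$ is the $i$-th coordinate vector. Then $v\perp\one,r$. By Theorem~\ref{gauss}(c), we have $v_i=1+O(\zeta)$, $v_l=O(\zeta)$ for $l\ne i$, and
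\[
\sum_{l\ne i}v_l^2=P_{ii}+\frac{2W_{ii}}x+\frac{(W^2)_{ii}}{x^2}-v_i^2=\frac\rho{x^2}+O(\zeta).
\]
We bound $d_l$ by $(1+\eta)x$ outside $I'$ and by $2x^2$ on $I'$. With \eqref{small} and $\|W\|\le C$ we get
\begin{align*}
v^TDv&\le d_i+\frac{(1+\eta)\rho+o(1)}x,\\
v^TWv&=W_{ii}+\frac{2(W^2)_{ii}}x+\frac{(W^3)_{ii}}{x^2}=\frac{2\rho+o(1)}x .
\end{align*}
Thus, uniformly in $i$,
\begin{equation}\label{neg}
v^T(D-W)v\le d_i-\frac{\rho-2\eta}x,\qquad v^T\diag(r)v=r_i+o(1).
\end{equation}

By Lemma~\ref{cert}(a), \eqref{pos} and \eqref{neg}, the program (sdp) succeeds if $\min_id_i\ge(\rho+2\eta)/x$ and fails if $\min_id_i<(\rho-2\eta)/x$. For bounded $t$, \eqref{shift} gives
\[
\PP\Big(\min_i(x+g_i)<\frac tx\Big)\sim1-\exp(-e^t\Lambda).
\]
Apply this with $t=\rho\pm3\eta$, use Theorem~\ref{gauss}(a) and $e^{-x^3}=o(\Lambda)$, and let $\eta\to0$. We obtain $\delta_\sdp\sim1-\exp(-e^\rho\Lambda)$, as claimed in (a) and (b).

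\smallskip
\emph{Step 4: The program {\rm(bal)}.} Let $0<\lambda<\infty$, and let $i\in S$ and $j\notin S$ be sites with the smallest score in their blocks. By Theorem~\ref{gauss}(a) and \eqref{shift}, $xd_i$ and $xd_j$ are tight.

Put $t:=(d_j-d_i)/2$. The smallest diagonal entry of $D+t\diag(r)$ is $\Delta$, and $|t|\le1$ with probability tending to one. In that case \eqref{pos} and Lemma~\ref{cert}(b) show that (bal) succeeds if $\Delta\ge(\rho+2\eta)/x$.

Conversely, if (bal) succeeds, then Lemma~\ref{cert}(b) and \eqref{neg} give a number $t$ with
\[
d_i+(1+o(1))t\ge\frac{\rho-2\eta}x,\qquad d_j-(1+o(1))t\ge\frac{\rho-2\eta}x .
\]
These inequalities force $x|t|\le C(1+x|d_i|+x|d_j|)$. Adding them, we find $\Delta\ge(\rho-3\eta)/x$ outside an event of vanishing probability. By Lemma~\ref{extreme} and \eqref{shift}, $\PP(\Delta\ge y/x)\to f(e^y\lambda)$ for each fixed $y$. Letting $\eta\to0$ gives $1-\delta_\bal=f(e^\rho\Lambda)+o(1)$.

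\smallskip
\emph{Step 5: The lower bounds in {\rm(c)}.} Let $x\ge N^{c_0}$. Since $J\to0$, we can split the sample into batches whose parameters $x_l$ lie in $[\frac12N^{c_0},N^{c_0}]$. Then $\sum_lx_l^2=x^2$. Fix $i\in S$ and $j\notin S$, and put $q:=r-2r_{\{i,j\}}$.

By Theorem~\ref{gauss} and \eqref{swap}, the $l$-th batch gives $q$ a strictly larger likelihood than $r$ with probability at least
\[
\Phi\big(-\sqrt2(x_l+1)\big)-Ce^{-x_l^3}=e^{-(1+o(1))x_l^2},
\]
uniformly in $l$. The batches are independent and log-likelihoods add up. So \eqref{bayes} gives $\delta_\opt\ge e^{-(1+o(1))x^2}$.

For (sdp) take $v:=Pe_i$. By \eqref{lap}, the quantity $ns\,v^T(D-W)v$ is additive over the batches. On the event $\Omega$ of a batch, $v^T(D-W)v=d_i+o(1)$. So the contribution of the $l$-th batch is negative with probability at least $\Phi(-x_l-1)-Ce^{-x_l^3}$. Lemma~\ref{cert}(a) gives $\delta_\sdp\ge e^{-(1+o(1))x^2/2}$.

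\smallskip
\emph{Step 6: The upper bounds in {\rm(c)}.} We return to the whole sample. Chernoff's bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, followed by Lemma~\ref{moments}, gives
\[
\PP(\hat\chi\le\chi-\eta\theta)\le\exp\Big(-\frac{n\eta^2\theta^2}{2\E Y^4}\Big)\le\exp\Big(-\frac{c\eta^2x^2N}\chi\Big)\le e^{-2x^2}.
\]
We work on the complementary event, which belongs to $\mathcal M$. Put $\omega^2:=\sum_kw_k^2=\hat\chi/\chi$. Since $y\mapsto(y-\kappa)/\sqrt y$ is increasing,
\begin{equation}\label{xlow}
\hat x\ge(1-\eta)x,\qquad \hat x/\omega\ge(1-\eta)x .
\end{equation}
Given $\mathcal M$, each $z_i$ is sub-Gaussian with variance proxy $\omega^2$ by Hoeffding's lemma. Moreover, $z_i$ and $z_j$ are conditionally independent if $i\not\sim j$. By \eqref{decomp} and \eqref{xlow},
\begin{equation}\label{tails}
\begin{split}
\PP(\Delta\le\eta\hat x\mid\mathcal M)&\le N^2e^{-(1-\eta)^4x^2},\\
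\PP\big(\min_id_i\le\eta\hat x\mid\mathcal M\big)&\le Ne^{-(1-\eta)^4x^2/2}.
\end{split}
\end{equation}

The coordinates of a uniformly permuted vector are negatively associated \cite{JP}. So $\E(e^{\langle v,P\sigma^{(k)}\rangle}\mid\mathcal M)\le e^{\|v\|^2/2}$ when the entries of $v$ have a common sign. For arbitrary $v$, Cauchy--Schwarz gives the bound $e^{\|v\|^2}$. A union bound over a $\frac12$-net of the unit sphere yields $\PP(\|z\|>C\omega\sqrt t\mid\mathcal M)\le e^{-t}$ for $t\ge N$.

Use this and \eqref{Wnorm} with $t=N+2x^2$. By \eqref{xlow}, outside a further event of probability $2e^{-2x^2}$,
\[
\|W\|+\frac{\|z\|}{\sqrt N}\le C\Big(\frac1x+\frac1{\sqrt N}\Big)\hat x=o(\hat x).
\]
As $\tr A=\hat x+\tr W$, also $\tr A/(N-1)=o(\hat x)$. So Lemma~\ref{step} applies with $y=\hat x$ and some $\varepsilon=o(1)$, and $|F_0|\le\eta N/8$.

If $\Delta>\eta\hat x$ and $|F_l|\le\eta N/8$, the lemma and \eqref{half} give
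\[
\frac\eta2|F_{l+1}|\le\frac\eta4|F_{l+1}|+2\varepsilon\sqrt{|F_l||F_{l+1}|},
\]
and hence $|F_{l+1}|\le|F_l|/2$. Thus $F_\ell$ is empty. If $\min_id_i>\eta\hat x$, then $D-W$ is positive definite and (sdp) succeeds. By \eqref{tails},
\[
\delta_\pow\le N^2e^{-(1-\eta)^4x^2}+3e^{-2x^2},\qquad \delta_\sdp\le Ne^{-(1-\eta)^4x^2/2}+3e^{-2x^2}.
\]
Since $\log N=o(x^2)$ and $\eta$ is arbitrary, (c) is proved.

\smallskip
\emph{Step 7: The remaining cases of {\rm(a)}.} If $\lambda=0$, then all four error probabilities tend to $0$ by (b), (c) and $\delta_\bal\le\delta_\sdp$. Now let $\lambda=\infty$, and fix $\lambda'\in(0,\infty)$. Since $J\to0$, there are sample sizes $n'\ge n$ along which $\Lambda\to\lambda'$. The optimal error is non-increasing in the sample size, so $\limsup(1-\delta_\opt)\le f(\lambda')$. Letting $\lambda'\to\infty$ gives $\delta_\opt\to1$. The other three error probabilities are at least $\delta_\opt$, and the proof is complete.
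\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The claims on $J$ and $\chi$ follow from Lemma~\ref{moments}, since $\theta=\chi-1+O(N^{-1/2})$. Theorem~\ref{main} holds along arbitrary sequences and hence uniformly in $n$.

At $n=n_\bullet(\delta)$ we have $\delta_\bullet\le\delta$, while $\delta_\bullet>\delta$ at $n-1$. By Theorem~\ref{main}(a), $\Lambda$ is bounded at $n$, in both parts of the corollary. Passing from $n$ to $n-1$ changes $x^2$ by $J=o(1)$, and $\Lambda$ by a factor $1+o(1)$.

For fixed $\delta$, Theorem~\ref{main}(a) therefore forces $\Lambda\to\lambda_\bullet$. As $\Lambda\sim Ne^{-x^2/2}/(\sqrt{2\pi}x)$, this means that
\[
nJ=x^2=2\log N-\log(4\pi\log N)-2\log\lambda_\bullet+o(1),
\]
which is (a).

Whenever $\Lambda$ is bounded, the three parts of Theorem~\ref{main} give
\[
\log\delta_\opt=2\log N-(1+o(1))x^2,\qquad \log\delta_\sdp=\log N-(1+o(1))\frac{x^2}2,
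\]
and the first formula also holds for $\delta_\pow$. Applying them at $n$ and $n-1$ proves (b).
\end{proof}

\end{document}
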